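\documentclass[english]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{proposition}[thm]{Proposition}
\newcommand{\bv}[1]{\mathbf{#1}}

\begin{document}

\title{A Short Proof of Local Convergence for Non-Convex STFT Phase Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A signal of length $N$ with entries $\pm1/\sqrt N$ can be recovered from the
magnitude of its short-time Fourier transform (STFT) by thresholded gradient
descent. Bendory, Eldar and Boumal proved that, for a rectangular window of
length $W$, the iterations converge geometrically when started within distance
$1/(8\sqrt N W^2)$ of the signal. We give a short, self-contained proof of this
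theorem. It rests on one inequality: the energy missing from a windowed section
of the estimate bounds the $\ell_1$ norm of the error in that section. The same
proof enlarges the radius to $1/(3\sqrt N)$ for every $W$, permits much longer
steps, and does not need maximal overlap between the windows.
\end{abstract}

\section{Introduction}

In ptychography, laser pulse measurement and speech processing, one observes the
Fourier magnitudes of overlapping sections of a signal and wishes to reconstruct
the signal itself. This task is known as phase retrieval from short-time Fourier
transform (STFT) measurements; see \cite{survey} for a survey. For a signal
$\bv x\in\mathbb C^N$ and a real window $\bv g$ supported on
$\{0,\dots,W-1\}$, where $1\le W\le N$, the data are
\begin{equation}\label{eq:Z}
\bv Z[m,k]=\Big|\sum_{n=0}^{N-1}\bv x[n]\,\bv g[m-n]\,e^{-2\pi jkn/N}\Big|^2
\end{equation}
for $m,k=0,\dots,N-1$.

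Available methods include alternating projections \cite{GL}, semidefinite
relaxation \cite{JEH} and angular synchronization \cite{IPSV}. Gradient methods
are well understood for random sensing vectors \cite{CLS}. For the deterministic
model \eqref{eq:Z}, Bendory, Eldar and Boumal \cite[Theorem VI.2]{BEB} obtained
an explicit basin of attraction for real signals of constant modulus. We know of
no other proof of their theorem. Their argument begins with an entrywise upper
estimate of the residual in terms of the distance to the signal. Summing it over
all window positions and lags gives a bound on the gradient and a bound on a
cubic error term, and the latter is compared with a lower bound on the loss
\cite[Appendices F and G]{BEB}. These estimates verify the regularity condition
of Cand\`es, Li and Soltanolkotabi, whose convergence lemma \cite{CLS} finishes
the proof.

The proof given here examines a single window and compares every quantity with
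the loss of that window. The zero-lag entry of the residual dominates the
$\ell_1$ norm of the error, and the $\ell_1$ norm is just what is needed to bound
a correlation. The nonlinear term is therefore absorbed by the residual in one
line. The upper estimate of the residual, the cubic estimate, the multiple sums
and the regularity condition all become unnecessary.

Several ingredients are borrowed. The expansion of the gradient along the error,
and the observation that the zero-lag terms share a sign, appear in
\cite[(G.1) and (G.3)]{BEB}. There the $\ell_1$ information is given up at once
for an $\ell_2$ bound, and our simplification comes from keeping it. In
qualitative form, the energy argument also underlies the exactness of box
relaxation for binary phase retrieval \cite{WLMZ}. Bounding the linearization
error by a fraction of the residual is the tangential cone condition, used by
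Hanke, Neubauer and Scherzer \cite{HNS} to show that the error of the Landweber
iteration decreases. That a Lipschitz stability estimate then gives a geometric
rate is also a known principle \cite{dHQS}. No result of these papers is invoked
in our proofs.

Section \ref{sec:form} defines the loss and the algorithm. The results are
stated in Section \ref{sec:theory} and proved in Section \ref{sec:proofs}.
Section \ref{sec:disc} comments on extensions and limitations.

Indices are read modulo $N$, and $a:=1/\sqrt N$. Errors are measured by
$d(\bv z,\bv x):=\min_\phi\|\bv z-e^{j\phi}\bv x\|_2$. For real vectors this is
the smaller of $\|\bv z-\bv x\|_2$ and $\|\bv z+\bv x\|_2$.

\section{Problem Formulation}\label{sec:form}

Let $\bv D_m$ be the diagonal matrix with entries $\bv g[m-n]$,
$n=0,\dots,N-1$. A discrete Fourier transform (DFT) in $k$ turns the data into
the auto-correlations of the sections $\bv D_m\bv x$:
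\begin{equation}\label{eq:Y}
\begin{split}
\bv Y[m,\ell]&:=\frac1N\sum_{k=0}^{N-1}\bv Z[m,k]e^{-2\pi jk\ell/N}\\
&\phantom{:}=\sum_{n=0}^{N-1}(\bv D_m\bv x)[n]\,\overline{(\bv D_m\bv x)[n+\ell]}.
\end{split}
\end{equation}
As in the convergence analysis of \cite{BEB}, we take the signal and the iterates
to be real and the window to be \emph{rectangular}, that is, equal to one on
$\{0,\dots,W-1\}$. Then $\bv D_m$ restricts a vector to
$I_m:=\{m-W+1,\dots,m\}$, and every index lies in exactly $W$ of these sets.

Let $\Lambda$ be either of the two sets of lags
\[
\Lambda_1=\{-(W-1),\dots,W-1\},\quad \Lambda_2=\{0,\dots,N-1\}.
\]
All we use is that $\Lambda$ contains $0$ and meets each residue modulo $N$ at
most twice. For $\bv u,\bv v\in\mathbb R^N$, define
$\bv u\star\bv v\in\mathbb R^\Lambda$ by
$(\bv u\star\bv v)[\ell]=\sum_n\bv u[n]\bv v[n+\ell]$. The \emph{empirical risk}
is $f=\sum_{m=0}^{N-1}f_m$, where
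\begin{equation}\label{eq:f}
f_m(\bv z)=\tfrac12\big\|\bv D_m\bv z\star\bv D_m\bv z
-\bv D_m\bv x\star\bv D_m\bv x\big\|_2^2 .
\end{equation}
The algorithm under study is
\begin{equation}\label{eq:alg}
\bv x_{t+1}=T\big(\bv x_t-\mu\nabla f(\bv x_t)\big),
\end{equation}
where the thresholding $T$ clips every entry to $[-a,a]$.

We allow two sets of lags because the loss is written in two forms in
\cite[(IV.1) and (IV.2)]{BEB}. One is $f$ with $\Lambda=\Lambda_1$. The other,
which we call $f_Z$, is half the sum of the squared misfits in \eqref{eq:Z}. By
Parseval's identity, $f_Z=Nf$ with $\Lambda=\Lambda_2$.

\section{Theory}\label{sec:theory}

Our main result describes a basin of attraction whose radius does not depend on
the window's length.

\begin{thm}\label{thm:main}
Let $\bv x\in\{\pm1/\sqrt N\}^N$ and let $\bv g$ be a rectangular window of
length $W$. Suppose that $\bv x_0\in\mathbb R^N$ and $\mu$ satisfy
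\[
\|\bv x_0\|_\infty\le\frac1{\sqrt N},\quad
d(\bv x_0,\bv x)\le\frac1{3\sqrt N},\quad
0<\mu\le\frac N{16W^3}.
\]
Then the iterates \eqref{eq:alg} obey, for all $t\ge0$,
\[
d^2(\bv x_t,\bv x)\le\Big(1-\frac{\mu W}{2N}\Big)^t d^2(\bv x_0,\bv x).
\]
\end{thm}
\begin{IEEEproof}
Given in Section \ref{sec:pf_main}.
\end{IEEEproof}

The theorem of Bendory, Eldar and Boumal is a special case, for both forms of the
loss.

\begin{corollary}[{\cite[Theorem VI.2]{BEB}}]\label{cor:BEB}
Let $\bv x$ and $\bv g$ be as above, and let $\bv x_0\in\mathbb R^N$ satisfy
$\|\bv x_0\|_\infty\le1/\sqrt N$ and $d(\bv x_0,\bv x)\le1/(8\sqrt NW^2)$. If
$\alpha\ge4N/W$, $\beta\ge256N^2W^3$ and $0<\mu\le2/\beta$, then
\eqref{eq:alg}, run on $f$ or on $f_Z$, satisfies
\begin{equation}\label{eq:rate}
d^2(\bv x_t,\bv x)\le(1-2\mu/\alpha)^t\,d^2(\bv x_0,\bv x).
\end{equation}
\end{corollary}
\begin{IEEEproof}
A step $\mu$ on $f_Z$ is a step $N\mu$ on $f$. Both $\mu$ and $N\mu$ are below
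$N/(16W^3)$, and $\mu W/(2N)\ge2\mu/\alpha$.
\end{IEEEproof}

For completeness we also derive the two companion results of \cite{BEB}, which
concern the choice of $\bv x_0$. They play no role in Theorem \ref{thm:main}.
Allow for the moment a complex signal and a general window. By \eqref{eq:Y}, the
vector $\bv Y[\cdot,\ell]$ is the image of the $\ell$th circular diagonal of
$\bv x\bv x^*$ under the circulant matrix
$\bv G_\ell[m,n]=\bv g[m-n]\bv g[m-n-\ell]$. The window is \emph{admissible} if
$\bv G_\ell$ is invertible for all $|\ell|<W$. Solving these systems then
produces the Hermitian matrix $\bv X_0$ obtained from $\bv x\bv x^*$ by erasing
the diagonals $W\le\ell\le N-W$. The \emph{least-squares initialization} of
\cite{BEB} is an eigenvector $\bv x_0$ for the largest eigenvalue of $\bv X_0$,
scaled so that $\|\bv x_0\|_2^2=\operatorname{tr}\bv X_0=\|\bv x\|_2^2$.

\begin{proposition}\label{prop:init}
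Let $\bv g$ be admissible, $\|\bv x\|_2=1$ and $\|\bv x\|_\infty^2\le B/N$. If
$\delta:=\frac BN\max\{N-2W+1,0\}$ is at most $1/2$, then the least-squares
initialization satisfies
\[
d^2(\bv x_0,\bv x)\le2\big(1-\sqrt{1-4\delta^2}\big)
\le2\big(1-\sqrt{1-2\delta}\big).
\]
\end{proposition}
\begin{IEEEproof}
Given in Section \ref{sec:pf_init}.
\end{IEEEproof}

The weaker of these two bounds is \cite[Theorem VI.1]{BEB}. The next statement
gives \cite[Corollary VI.3]{BEB}, whose hypothesis already forces the
initialization to be exact.

\begin{corollary}\label{cor:long}
Let $N$ be prime, $\bv x\in\{\pm1/\sqrt N\}^N$, and let $\bv g$ be rectangular of
length $W<N$ with $2W-1+1/(128W^4)\ge N$. Starting from the least-squares
initialization, we have $d(\bv x_t,\bv x)=0$ for all $t$. In particular,
\eqref{eq:rate} holds.
\end{corollary}
\begin{IEEEproof}
Given in Section \ref{sec:pf_long}.
\end{IEEEproof}

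The condition $W<N$ is implicit in \cite{BEB}, where the proof uses
admissibility. It cannot be dropped, since for $W=N$ all cyclic shifts of $\bv x$
have the same data.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:pf_main}

The vectors $\bv u\star\bv v$ and $\bv v\star\bv u$ are combinations, with
coefficients $\bv u[n]$, of the vectors $(\bv v[n\pm\ell])_{\ell\in\Lambda}$.
Each of the latter has norm at most $\sqrt2\|\bv v\|_2$, so the triangle
inequality gives
\begin{equation}\label{eq:young}
\|\bv u\star\bv v\|_2,\ \|\bv v\star\bv u\|_2\le\sqrt2\,\|\bv u\|_1\|\bv v\|_2 .
\end{equation}
We first treat one window.

\begin{lem}\label{lem:window}
Let $\bv x\in\{\pm a\}^N$ and $\bv z=\bv x+\bv h\in\mathbb R^N$, with
$\|\bv z\|_\infty\le a$ and $\|\bv h\|_2\le a/3$. Then, for every $m$,
\begin{gather}
\frac{\|\bv D_m\bv h\|_2^2}{2N}\le f_m(\bv z)\le
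\langle\nabla f_m(\bv z),\bv h\rangle,\label{eq:A}\\
\|\nabla f_m(\bv z)\|_2^2\le\frac{16W^2}N f_m(\bv z).\label{eq:B}
\end{gather}
\end{lem}
\begin{IEEEproof}
Put $\bv u=\bv D_m\bv z$ and $\bv e=\bv D_m\bv h$. Then
$f_m(\bv z)=\frac12\|\bv r\|_2^2$, with residual
$\bv r=\bv u\star\bv u-(\bv u-\bv e)\star(\bv u-\bv e)$.

Each $\bv z[n]$ lies between $0$ and $\bv x[n]$, so
$a|\bv h[n]|=a^2-a|\bv z[n]|\le\bv x[n]^2-\bv z[n]^2$. Summing over $n\in I_m$
yields the key inequality
\begin{equation}\label{eq:key}
a\|\bv e\|_1\le-\bv r[0]\le\|\bv r\|_2 .
\end{equation}
Since $\|\bv e\|_2\le\|\bv e\|_1$, the left half of \eqref{eq:A} follows.

The gradient of $f_m$ is supported on $I_m$, and for $\bv w$ supported on $I_m$
the product rule gives
\begin{equation}\label{eq:grad}
\langle\nabla f_m(\bv z),\bv w\rangle
=\langle\bv r,\ \bv u\star\bv w+\bv w\star\bv u\rangle .
\end{equation}
For $\bv w=\bv e$ this equals $\langle\bv r,\bv r+\bv e\star\bv e\rangle$. By
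\eqref{eq:young} and \eqref{eq:key},
\[
\|\bv e\star\bv e\|_2\le\tfrac{\sqrt2}3\,a\|\bv e\|_1\le\tfrac12\|\bv r\|_2 ,
\]
so the inner product is at least $\frac12\|\bv r\|_2^2$. This is the right half
of \eqref{eq:A}. Finally, $\|\bv u\|_1\le Wa$, so \eqref{eq:young} bounds
\eqref{eq:grad} by $2\sqrt2\,Wa\|\bv r\|_2\|\bv w\|_2$, which proves
\eqref{eq:B}.
\end{IEEEproof}

Now sum over the windows. Every index lies in $W$ of the sets $I_m$. Hence
$\sum_m\|\bv D_m\bv h\|_2^2=W\|\bv h\|_2^2$ and, by the Cauchy--Schwarz
inequality in each coordinate, $\|\nabla f\|_2^2\le W\sum_m\|\nabla f_m\|_2^2$.
For $\bv z$ as in the lemma and $\mu\le N/(16W^3)$, we obtain
\begin{equation}\label{eq:step}
\begin{split}
\|\bv h-\mu\nabla f(\bv z)\|_2^2
&\le\|\bv h\|_2^2-\mu\Big(2-\frac{16\mu W^3}N\Big)f(\bv z)\\
&\le\|\bv h\|_2^2-\mu f(\bv z)\\
&\le\Big(1-\frac{\mu W}{2N}\Big)\|\bv h\|_2^2 .
\end{split}
\end{equation}
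Clipping to $[-a,a]$ moves no entry away from that of $\bv x$. The next iterate
therefore obeys the same error bound and again meets the hypotheses of the lemma.
Since $\bv x$ and $-\bv x$ have the same data, we may assume that
$d(\bv x_0,\bv x)=\|\bv x_0-\bv x\|_2$. The theorem follows by induction on $t$.

\subsection{Proof of Proposition \ref{prop:init}}\label{sec:pf_init}

We use the rank-one case of the argument of Davis and Kahan \cite{DK}. Each
erased diagonal is a weighted permutation matrix of spectral norm at most $B/N$,
so $\bv E=\bv x\bv x^*-\bv X_0$ has norm at most $\delta$. The largest eigenvalue
of $\bv X_0$ thus satisfies $\lambda\ge\bv x^*\bv X_0\bv x\ge1-\delta\ge1/2$.
Applying the projection $\bv Q=\bv I-\bv x\bv x^*$ to
$\lambda\bv x_0=\bv X_0\bv x_0$ gives $\lambda\bv Q\bv x_0=-\bv Q\bv E\bv x_0$.
Hence
\[
1-|\bv x^*\bv x_0|^2=\|\bv Q\bv x_0\|_2^2\le4\delta^2\le2\delta .
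\]
Both bounds now follow from $d^2(\bv x_0,\bv x)=2-2|\bv x^*\bv x_0|$.

\subsection{Proof of Corollary \ref{cor:long}}\label{sec:pf_long}

For $|\ell|<W<N$, the first column of $\bv G_\ell$ consists of zeros and ones and
contains both. Its DFT is positive at frequency zero. It vanishes at no other
frequency, because for prime $N$ every $N$th root of unity other than $1$ has
minimal polynomial $1+s+\dots+s^{N-1}$ over $\mathbb Q$. So $\bv g$ is
admissible. As $N$ and $W$ are integers, the hypothesis says that $2W-1\ge N$.
No diagonal is erased, so $\bv X_0=\bv x\bv x^*$ and its real principal
eigenvector is $\bv x_0=\pm\bv x$. This is a fixed point of \eqref{eq:alg}.

\section{Discussion}\label{sec:disc}

Local convergence of \eqref{eq:alg} comes down to inequality \eqref{eq:key},
which controls both the error and the nonlinearity within a window. Compared with
\cite{BEB}, the radius grows by the factor $8W^2/3$, and the largest permitted
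step on $f$ by the factor $8N^3$. With that step the squared error contracts by
$1-1/(32W^2)$ per iteration, whatever the signal's length.

Because Lemma \ref{lem:window} concerns one window, maximal overlap is not
needed. Suppose that only the positions $m=0,L,\dots,(\lceil N/L\rceil-1)L$ are
measured, with $L\le W$, and that $f$ is summed over these. Any $L$ consecutive
residues include such a position, so each index lies in at least
$\lfloor W/L\rfloor$ and at most $W$ measured sections. The computation
\eqref{eq:step} then proves Theorem \ref{thm:main} with the factor
$1-\mu\lfloor W/L\rfloor/(2N)$.

The case $W=1$, $N\ge2$ shows two limits of the theorem. There the loss is
$\frac12\sum_n(|\bv z[n]|^2-a^2)^2$. Setting one entry of $\bv x$ to zero gives a
stationary point at distance $1/\sqrt N$, so our radius is within a factor of
three of the best radius valid for all $W$. Slightly rotating the phase of one
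entry leaves the loss at zero, so the restriction to real iterates cannot simply
be removed. We do not know whether the basin grows with $W$. Signals whose
modulus falls below the threshold are outside the scope of both
\cite[Theorem VI.2]{BEB} and this proof, since for them the zero-lag terms may
cancel.

\end{document}
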